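# Global Stabilization under Actuator Saturation and Multi-Rate Sampling: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global stabilization of a linear plant is studied when the actuators saturate and each actuator and sensor runs on its own aperiodic clock. Inputs are held between updates. The event times range over a closed, shift-invariant family of schedules whose gaps are bounded above and away from zero. We show that not knowing the schedule is no obstacle. If each schedule, known in advance, admits some controller that drives every plant state to zero, then one time-invariant controller gives global asymptotic and local exponential stability uniformly over the family. This happens exactly when the plant has no eigenvalue with positive real part and no schedule makes a bounded free oscillation uncontrollable or unobservable. The controller is a constant-gain observer followed by a static bounded feedback. It has no timers and is never told when the actuators update. For independently timed scalar channels whose longest admissible gap is at least twice the shortest, the condition on oscillations reduces to a Hautus test: an eigenvalue $\mathrm i\omega$ may use only the channels whose longest gap is below $\pi/|\omega|$. The results are illustrated in three examples.

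## 1 Introduction

When a feedback loop is closed over a network, the instants at which sensors are read and actuators are refreshed are irregular, vary from device to device, and are not known beforehand. The survey [6] describes the main tools for such loops: discrete-time embeddings, time-delay models and hybrid models. In synthesis these tools typically give sufficient conditions in the form of matrix inequalities. When such a condition fails, one cannot tell whether the cause is the Lyapunov function, the controller structure, or the sampling itself.

Actuator saturation is a second limitation. Regional results for saturated loops with synchronous aperiodic sampling are given in [5, 7, 14]. Ferrante, Sanfelice and Tarbouriech [4] brought asynchronous sampling into this setting. They sample clusters of state variables at independent times, drive the actuator continuously from a copy of the plant, and obtain sufficient conditions for regional exponential stability. Output feedback and less conservative conditions are left there as open directions.

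Exact answers are known when the timing is certain. Without sampling, a linear plant can be globally stabilized by bounded output feedback if and only if it is stabilizable, detectable, and has no eigenvalue with positive real part; see Sussmann, Sontag and Yang [15]. A known constant period is covered by the discrete-time version [17] and the theory of pathological sampling [9]. Structural properties under periodic multi-rate sampling are treated in [12].

For uncertain timing, the closest global result we know is due to Karafyllis and Krstic [10]. It concerns single-input nonlinear feedforward systems whose linearization is a chain of integrators, under state feedback with a sufficiently small maximal gap. Observability under irregular sampling is studied in [16]. Controllability and observability under constrained data losses are characterized in [8], where the input is unbounded and may depend on the entire loss sequence.

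The main difficulty with uncertain timing is that an actuator commits to a value before it is known how long that value will be held. For exponentially unstable plants this alone can prevent even local stabilization (Example 3). The objective of this paper is to decide exactly when global stabilization is possible. To the best of our knowledge, no such characterization was available, even for one aperiodic zero-order hold and a measured state. For families of schedules satisfying Assumption 1 below, the contributions are as follows.

- Theorem 1 shows that one controller works for the whole family as soon as each schedule, known in advance, can be handled separately. It identifies all the obstructions. Channels may be vector-valued, and Jordan blocks on the imaginary axis are arbitrary.

- Theorem 2 gives a rank test in terms of the guaranteed average rates of the channels. For plants with no eigenvalue of positive real part, the test is always sufficient. It is also necessary for independently timed scalar channels with gap ranges $[T_1,T_2]$ such that $T_2\ge 2T_1$.

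- Propositions 1 and 2 concern the same controller. Started at rest, it settles large initial states within a constant factor of the minimum time of the unsampled saturated plant. It also tolerates bounded measurement noise of any size.

Several ingredients are borrowed. The low-gain Lyapunov matrix is that of [18], and scheduling it on the state follows [11, 13]. The observer has the jump structure of [3], and its analysis is a standard averaging argument [2]. The damping effect of delayed positive position feedback is known from [1]. The key new step is Lemma 2. It turns that effect into one constant gain that is dissipative on average under every admissible schedule, assuming only a condition that is necessary.

### 1.1 Notation

The Euclidean norm is $|\cdot|$ and the imaginary unit is $\mathrm i$. The transpose, conjugate transpose and Moore–Penrose inverse of $M$ are $M^\top$, $M^*$ and $M^\dagger$. The symbols $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product. Signals are right-continuous, and $f(t^-)$ is a left limit.

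### 1.2 Preliminaries on sampling schedules

The loop has $r$ actuators and $q$ sensors, jointly called *channels*. A *schedule* assigns an increasing sequence of update times $(t^j_k)_{k\in\mathbb Z}$ to each actuator $j$, and an increasing sequence of sampling times $(s^i_k)_{k\in\mathbb Z}$ to each sensor $i$. A *gap* is the difference between consecutive times of one channel. We write $\lfloor t\rfloor_j$ for the last update time of actuator $j$ that does not exceed $t$.

**Assumption 1.** The family $\mathcal S$ of admissible schedules is nonempty, and:

(a) all gaps lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$;

(b) $\mathcal S$ is invariant under common time shifts and under renumbering of the sequences;

(c) $\mathcal S$ is closed under termwise limits.

This assumption is in force throughout. The main example is the *box family*, which is the timing model of [4]: the gaps of channel $\ell$ range freely over $[T_1^{(\ell)},T_2^{(\ell)}]$. One may also couple the channels, as in round-robin transmission, or add average-rate constraints such as $t_{k+m}-t_k\le T$.

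## 2 Problem Formulation

### 2.1 System description

The plant is

$$\dot x=Ax+\sum_{j=1}^r B_ju_j,\qquad y_i=C_ix\quad(i=1,\dots,q),\tag{1}$$

with $x\in\mathbb R^n$. The output $y_i$ is available only at the times $s^i_k>0$. At each time $t^j_k>0$, actuator $j$ loads the value $\operatorname{sat}(v_j(t^j_k))$, where $v_j$ is its command, and holds it until the next update. The saturation acts componentwise, with a vector $\bar u$ of positive levels. Thus $u=(u_1,\dots,u_r)$ lies in the box $\mathcal U$ with corners $\pm\bar u$. A channel is *scalar* if its matrix $B_j$ is a column or its matrix $C_i$ is a row.

### 2.2 Hybrid controller and stability notions

We seek a controller of the form

$$\begin{cases}\dot\eta=A_c\eta&\text{if } I(t)=\emptyset,\\[2pt] \eta(t)=\eta(t^-)+\sum_{i\in I(t)}H_i\big(y_i(t)-G_i\eta(t^-)\big)&\text{if } I(t)\ne\emptyset,\\[2pt] v=\kappa(\eta),\end{cases}\tag{2}$$

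where $I(t)$ is the set of sensors sampled at time $t$. The matrices are constant and $\kappa$ is locally Lipschitz. The controller has no access to $u$ or to the update times. The closed-loop state is $X=(x,\eta,u)$.

**Definition 1.** The closed loop is *globally stable over* $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $c,\lambda,r_0>0$ such that, for every schedule in $\mathcal S$, every $X(0)$ with $u(0)\in\mathcal U$, and all $t\ge0$,

$$|X(t)|\le\beta(|X(0)|,t),\qquad\text{and}\qquad |X(t)|\le ce^{-\lambda t}|X(0)|\ \text{ if } |X(0)|\le r_0.\tag{3}$$

We compare this with a much weaker requirement. For a fixed schedule, a *policy* is any rule that determines $v(t)$ from the measurements received up to time $t$. It may be nonlinear, have unlimited memory, and depend on the whole schedule, including its future.

**Definition 2.** The plant is *regulable* under a schedule if some policy gives $x(t)\to0$ for every $x(0)\in\mathbb R^n$ when $u(0)=0$.

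**Problem 1.** Characterize the plants and families $\mathcal S$ for which global stability over $\mathcal S$ can be achieved, and construct a controller whenever one exists.

## 3 Lyapunov-Based Stability Analysis

We begin with the obstructions.

**Definition 3.** An *uncontrollable oscillation* is a nonzero solution of $\dot p=-A^\top p$, bounded on $\mathbb R$, such that for some schedule in $\mathcal S$

$$\int_{t^j_k}^{t^j_{k+1}}B_j^\top p(t)\,dt=0\qquad\text{for all } j,k.\tag{4}$$

An *unobservable oscillation* is a nonzero solution of $\dot\zeta=A\zeta$, bounded on $\mathbb R$, such that for some schedule in $\mathcal S$

$$C_i\zeta(s^i_k)=0\qquad\text{for all } i,k.\tag{5}$$

Solutions bounded on $\mathbb R$ are finite sums of terms $c_\omega e^{\mathrm i\omega t}$. Constants are included.

**Lemma 1.** If the plant is regulable under every schedule in $\mathcal S$, then $A$ has no eigenvalue with positive real part, and there are no uncontrollable or unobservable oscillations.

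*Proof.* Suppose $\ell^*A=\lambda\ell^*$ with $\ell\neq 0$ and $\operatorname{Re}\lambda>0$. Since $u$ is bounded, $\frac{d}{dt}|\ell^*x|\ge \operatorname{Re}\lambda\,|\ell^*x|-c$ for a constant $c$. Solutions with $|\ell^*x(0)|$ large therefore diverge.

Suppose $p$ satisfies (4). We have $\frac d{dt}(p^\top x)=\sum_jp^\top B_ju_j$, and the $j$-th term integrates to zero over each complete hold interval of actuator $j$. Hence $|p(t)^\top x(t)-p(0)^\top x(0)|$ is bounded independently of $t$, $x(0)$ and the input. Since $p$ is bounded, $x(t)\not\to0$ when $x(0)$ is a large multiple of $p(0)$.

Suppose $\zeta$ satisfies (5). By induction over the events, any policy receives the same measurements and applies the same input from the initial states $0$ and $\zeta(0)$. The two solutions differ by $\zeta(t)$, which does not tend to zero. ∎

For the construction, suppose that $A$ has no eigenvalue with positive real part. In real Jordan coordinates $x=(z,z_s)$, the plant reads

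$$\dot z=(S+N)z+\sum_jF_ju_j,\qquad \dot z_s=A_sz_s+B_su,\qquad y_i=G_iz+C_{s,i}z_s.\tag{6}$$

Here $A_s$ is Hurwitz. On a Jordan chain of length $d$ we have $S=I_d\otimes\Omega$ and $N=N_d\otimes I$, where $N_d$ is the lower shift and $\Omega$ is either the scalar $0$ or a skew-symmetric $2\times2$ matrix. Write $F=[F_1\ \cdots\ F_r]$. Define, chain by chain,

$$D_\gamma=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^d)\otimes I\qquad(\gamma>0).$$

Let $E$, $\widehat E$ and $\Pi$ be the orthogonal projectors onto $\ker N^\top$, $\ker N$ and $\ker S$. Thus $E$ selects the first block of each chain and $\widehat E$ the last. The skew-symmetric matrix $S$ commutes with $N$, $N^\top$, $E$, $\widehat E$ and $D_\gamma$, and hence so does $\Pi$. Moreover $D_\gamma ND_\gamma^{-1}=\gamma N$, and $D_\gamma=\gamma E+O(\gamma^2)$ for $\gamma\le1$.

The next lemma handles the unknown hold times. It uses the gains

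$$K_j=b\,F_j^\top(S^\dagger-a\Pi)E.\tag{7}$$

**Lemma 2.** If there are no uncontrollable oscillations, there exist $a,b,L>0$ such that, for every schedule in $\mathcal S$ and every $p(t)=e^{St}p(0)$ with $p(0)\in\ker N^\top$,

$$\sum_{j=1}^r\int_0^Lp(t)^\top F_jK_j\,p(\lfloor t\rfloor_j)\,dt\le-L|p(0)|^2.\tag{8}$$

*Proof.* Write $p(t)=\bar p+\tilde p(t)$ with $\bar p=\Pi p(0)$. The two parts are orthogonal, lie in $\ker N^\top$, solve $\dot p=Sp$, and have constant norms. Put

$$g_j=F_j^\top\bar p,\qquad\Phi_j(t)=F_j^\top S^\dagger p(t).$$

Then $\dot\Phi_j=F_j^\top\tilde p$ and $K_jp=b(\Phi_j-ag_j)$. Also $|\Phi_j|\le c_1|\tilde p|$, with $c_1=\max_j|F_j^\top S^\dagger|$.

Let $t<t'$ be consecutive update times of actuator $j$, and let $\Delta=\Phi_j(t')-\Phi_j(t)$. The integral in (8) over $[t,t']$ equals $b$ times

$$\begin{aligned}\big(\Delta+(t'-t)g_j\big)^\top\big(\Phi_j(t)-ag_j\big)={}&\tfrac12|\Phi_j(t')-ag_j|^2-\tfrac12|\Phi_j(t)-ag_j|^2\\&-\tfrac12|\Delta|^2+(t'-t)\big(g_j^\top\Phi_j(t)-a|g_j|^2\big).\end{aligned}\tag{9}$$

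Take $L_0$ and $c_0$ from Lemma A.1, and let $L$ be a multiple of $L_0$. We sum (9) over all actuators and all their hold intervals contained in $[0,L]$.

The first two terms telescope. For the third, apply Lemma A.1(a) to $\tilde p$ on each of the $L/L_0$ consecutive subintervals of length $L_0$. This gives $\sum|\Delta|^2\ge(L/L_0)c_0|\tilde p|^2$. For the last term, Young's inequality gives

$$g_j^\top\Phi_j-a|g_j|^2\le\frac{c_1^2}{2a}|\tilde p|^2-\frac a2|g_j|^2,$$

and Lemma A.1(a) applied to $\bar p$ gives $L_0^2\sum_j|g_j|^2\ge c_0|\bar p|^2$.

Each actuator has at most two incomplete hold intervals in $[0,L]$, of length at most $\overline T$. Therefore the left side of (8), divided by $b$, is at most

$$-L\Big(\frac{c_0}{2L_0}-\frac{rc_1^2}{2a}\Big)|\tilde p|^2-L\frac{ac_0}{2L_0^2}|\bar p|^2+C_a|p(0)|^2,$$

where $C_a$ does not depend on $L$ or on the schedule. Choose $a>rc_1^2L_0/c_0$. Next choose $L$ so large that this expression is at most $-|p(0)|^2$. Finally set $b=L$. ∎

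**Remark 1.** For the oscillator $\ddot y=-y+u$, the gain (7) is positive feedback of the position. In continuous time it would provide no damping. By (9), the hold itself dissipates energy, in proportion to the squared increments of the sampled position. This term has the right sign whatever the next hold time turns out to be.

We now build a bounded feedback from (7). Since $(N,E)$ is controllable, the matrix

$$W=2\int_0^\infty e^{-t}e^{-Nt}Ee^{-N^\top t}\,dt$$

is positive definite. It commutes with $S$ and solves $NW+WN^\top+W=2E$. Hence $P=W^{-1}$ satisfies

$$PS+S^\top P=0,\qquad PN+N^\top P=2PEP-P.\tag{10}$$

Write $\|\xi\|^2=\xi^\top P\xi$ and $V_\gamma(z)=\|D_\gamma z\|^2$. Fix $\delta>0$ such that $(K_1P\xi,\dots,K_rP\xi)\in\mathcal U$ whenever $\|\xi\|\le\delta$. For a parameter $\varepsilon\in(0,1]$, define

$$\gamma(z)=\max\{\gamma\in(0,\varepsilon]:V_\gamma(z)\le\delta^2\},\qquad\kappa_j(z)=K_jPD_{\gamma(z)}z.\tag{11}$$

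By Lemma A.2, $\kappa$ is locally Lipschitz and linear near the origin, and

$$\theta(z):=\|D_{\gamma(z)}z\|=\min\{\|D_\varepsilon z\|,\delta\}.$$

In particular $\kappa$ takes values in $\mathcal U$.

For fixed $\gamma\in(0,1]$, the variable $\xi=D_\gamma z$ obeys

$$\dot\xi=S\xi+\gamma N\xi+D_\gamma Fu.\tag{12}$$

Since $e^{St}$ preserves $\|\cdot\|$ and $|D_\gamma|\le\gamma$, Gronwall's inequality gives

$$\|D_\gamma z(t)\|\le e^{c\gamma|t-s|}\big(\|D_\gamma z(s)\|+c\gamma|t-s|\sup|u|\big).\tag{13}$$

This holds for any bounded input and either order of $s$ and $t$. The supremum is taken between $s$ and $t$, and $c$ depends only on the plant.

**Lemma 3.** Let $a,b,L$ be as in Lemma 2. There is $\rho\in(0,1]$ such that the following holds for all $\varepsilon\le\rho$ and all schedules in $\mathcal S$. Let the plant be driven by $v=\kappa(z-e)$, where $e$ is any signal. Let $t_0\ge\overline T$, $\gamma=\gamma(z(t_0))$ and $\theta=\theta(z(t_0))>0$. If

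$$\gamma\,(|u(t)|+|e(t)|)\le\rho\theta\qquad\text{on }[t_0-\overline T,\,t_0+L],$$

then

$$V_\gamma(z(t_0+L))\le(1-\gamma L/2)\,\theta^2.\tag{14}$$

*Proof.* Shift time so that $t_0=0$, and keep $\gamma$ frozen. The constants in $O(\cdot)$ depend only on the plant and on $a,b,L,\overline T$. Let $\xi=D_\gamma z$, $\xi^0(t)=e^{St}\xi(0)$ and $\eta=z-e$. Note that $\|\xi^0(t)\|=\theta$.

By (12), (13) and $\gamma\le\rho$, on $[-\overline T,L]$ we have

$$\xi=\xi^0+O(\rho\theta),\qquad D_\gamma\eta=\xi-D_\gamma e=\xi^0+O(\rho\theta).$$

Thus $V_\gamma(\eta(t))=\theta^2(1+O(\rho))$. For small $\rho$, Lemma A.2(b) gives $\gamma(\eta(t))/\gamma=1+O(\rho)$. It follows that

$$D_{\gamma(\eta)}\eta=D_{\gamma(\eta)/\gamma}D_\gamma\eta=\xi^0+O(\rho\theta).$$

Set $p(t)=EP\xi^0(t)$, so that $p(t)=e^{St}p(0)$ and $p(0)\in\ker N^\top$. Since $K_j=K_jE$ and $\lfloor t\rfloor_j>t-\overline T$,

$$u_j(t)=K_j\,p(\lfloor t\rfloor_j)+O(\rho\theta)\qquad\text{for }t\in[0,L].$$

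Using (10), (12) and $D_\gamma=\gamma E+O(\gamma^2)$, we obtain on $[0,L]$

$$\frac1\gamma\frac d{dt}\|\xi\|^2=-\theta^2+2|p(0)|^2+2\sum_jp(t)^\top F_jK_j\,p(\lfloor t\rfloor_j)+O(\rho\theta^2).$$

By (8), the two middle terms together have nonpositive integral over $[0,L]$. Hence $\|\xi(L)\|^2\le\theta^2-\gamma L\theta^2(1-O(\rho))$, which gives (14) for small $\rho$. ∎

The main result follows.

**Theorem 1 (Global stabilization).** Under Assumption 1, the following statements are equivalent.

(i) The plant (1) is regulable under each schedule in $\mathcal S$.

(ii) The matrix $A$ has no eigenvalue with positive real part, and there are no uncontrollable or unobservable oscillations.

(iii) Some controller (2) makes the closed loop globally stable over $\mathcal S$.

In (iii) one may take $A_c=S+N$, the matrices $G_i$ from (6), the gains $H_i$ from Lemma A.3, and $\kappa$ from (11) with any sufficiently small $\varepsilon$.

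*Proof.* A controller (2) with $\eta(0)=0$ is a policy, so (iii) implies (i). Lemma 1 shows that (i) implies (ii). Assume (ii). If $A$ is Hurwitz, take $v=0$. Otherwise use the controller in the statement.

Put $e=z-\eta$, $\chi=(e,z_s)$ and $w=|u|+|\chi|$. By Lemma A.3 there are $M,\lambda>0$, independent of $\varepsilon$, such that

$$|\chi(t)|\le Me^{-\lambda(t-s)}|\chi(s)|+M\sup_{[s,t]}|u|\qquad(t\ge s\ge0).\tag{15}$$

Fix a bounded set of initial states. We say that a bound holds *eventually* if it holds after a time that is common to all these initial states and all schedules. Since $|u|\le|\bar u|$, (15) shows that eventually

$$w\le R_0:=(1+M)|\bar u|+2M+1.$$

By (13) there is $c_2\ge1$, independent of $\varepsilon$, such that

$$\|D_\varepsilon z(t)\|\le c_2\big(\|D_\varepsilon z(s)\|+\varepsilon\sup_{[s,t]}|u|\big)\qquad\text{for }s\le t\le s+L.\tag{16}$$

We require $\varepsilon\le\rho$ and $2c_2\varepsilon R_0\le\rho\delta$. One more restriction on $\varepsilon$ appears in Step 3.

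Suppose that $w\le R$ from a common time $t_1$ on, where $0<R\le R_0$. We show that eventually $w\le R/2$. Let $\vartheta=\varepsilon R/\rho$, so that $\varepsilon R\le\vartheta$ and $2c_2\vartheta\le\delta$. Put $z_m=z(t_1+\overline T+mL)$ and $\gamma_m=\gamma(z_m)$. Lemma 3 applies at $z_m$ whenever $\theta(z_m)\ge\vartheta$.

*Step 1: reaching the region $\gamma=\varepsilon$.* If $\gamma_m<\varepsilon$, then $\theta(z_m)=\delta\geq\vartheta$, and (14) gives $V_{\gamma_m}(z_{m+1})\le e^{-\gamma_mL/2}\delta^2$. Take $\alpha$ from Lemma A.2(a) and $s=1+\gamma_mL/(2\alpha)$. Since $s^\alpha\le e^{\gamma_mL/2}$, that lemma gives $V_{s\gamma_m}(z_{m+1})\le\delta^2$. Hence $\gamma_{m+1}\ge\min\{\varepsilon,s\gamma_m\}$, and so

$$\gamma_{m+1}=\varepsilon\qquad\text{or}\qquad\frac1{\gamma_{m+1}}\le\frac1{\gamma_m}-\frac L{2\alpha+L}.\tag{17}$$

Since $u$ is bounded, $z_0$ lies in a bounded set, and $\gamma_0$ is bounded away from zero. Therefore $\gamma_m=\varepsilon$ after a uniformly bounded number of steps.

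*Step 2: an ultimate bound on $z$.* Let $\gamma_m=\varepsilon$. If $\|D_\varepsilon z_m\|\ge\vartheta$, then (14) gives $\|D_\varepsilon z_{m+1}\|^2\le(1-\varepsilon L/2)\|D_\varepsilon z_m\|^2$. Otherwise (16) gives $\|D_\varepsilon z_{m+1}\|\le2c_2\vartheta\le\delta$. In both cases $\gamma_{m+1}=\varepsilon$. After a uniformly bounded number of further steps, $\|D_\varepsilon z_m\|$ is at most $2c_2\vartheta$ and remains so. By (16), eventually

$$\|D_\varepsilon z(t)\|\le3c_2^2\,\varepsilon R/\rho.\tag{18}$$

*Step 3: attractivity.* The quantity $|\kappa(\eta)|$ is at most a constant times $\|D_\varepsilon\eta\|\le\|D_\varepsilon z\|+\|D_\varepsilon e\|$. By (18) and $|e|\le R$, eventually $|u|\le c_3\varepsilon R$, where $c_3$ is independent of $\varepsilon$, $R$ and the initial set. Then (15) gives, eventually,

$$w\le(1+M)c_3\varepsilon R+R/4.$$

Our last requirement is $(1+M)c_3\varepsilon\le1/4$, which yields $w\le R/2$. Iterating from $R=R_0$ and using (18), we conclude that $X(t)\to0$ uniformly over bounded sets of initial states and over $\mathcal S$.

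*Step 4: stability.* Choose a ball $\mathcal B$ around the origin on which $u\in\mathcal U$ and $\gamma(\eta)=\varepsilon$. In $\mathcal B$ the closed loop agrees with the linear system obtained by freezing $\gamma=\varepsilon$ and removing the saturation. By Step 3, all solutions starting in $\mathcal B$ lie in $\mathcal B$ after a common time $T$. On $[0,T]$, solutions of the linear system grow by at most a factor independent of the schedule. Solutions starting in a small enough ball $\mathcal B'$ therefore never leave $\mathcal B$, and they solve the linear system for all time.

By Step 3, these solutions all lie in $\frac12\mathcal B'$ at a common positive time. Linearity and shift invariance of $\mathcal S$ give the exponential bound in (3). Finally, solutions from bounded sets are uniformly bounded on bounded time intervals, and hence for all time by Step 3. Uniform stability, boundedness and attractivity together give the $\mathcal{KL}$ bound. ∎

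When each actuator can read the state at its own update times, no observer is needed.

**Corollary 1 (State feedback).** Under Assumption 1, the following are equivalent.

(i) For each schedule in $\mathcal S$ and each $x(0)$, some held input with values in $\mathcal U$ gives $x(t)\to0$.

(ii) The matrix $A$ has no eigenvalue with positive real part, and there are no uncontrollable oscillations.

(iii) Some static, locally Lipschitz state feedback makes the closed loop, with state $(x,u)$, globally stable over $\mathcal S$.

*Proof.* Clearly (iii) implies (i). The first two paragraphs of the proof of Lemma 1 apply to every held input, so (i) implies (ii). For the remaining implication, repeat the proof of Theorem 1 with $v=\kappa(z)$ and $e=0$. Bound (15) then holds because $A_s$ is Hurwitz. ∎

## 4 Control Design

This section turns condition (ii) of Theorem 1 into a finite test and then examines the performance of the controller.

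### 4.1 A rank test for the admissible rates

Define the *guaranteed rate* of channel $\ell$ by

$$\varrho_\ell=\inf_{\mathcal S}\ \liminf_{T\to\infty}\frac{\text{number of events of channel }\ell\text{ in }[-T,T]}{2T}.$$

It is positive, and for the box family it equals $1/T_2^{(\ell)}$. Call the channel *fast for* $\omega\ge0$ if $\pi\varrho_\ell>\omega$. Let $B^\omega$ collect the columns of the actuators that are fast for $\omega$, and let $C^\omega$ collect the rows of the fast sensors. Consider the conditions

$$\operatorname{rank}\begin{bmatrix}\mathrm i\omega I-A&B^\omega\end{bmatrix}=n\qquad\text{for all }\omega\ge0,\tag{19}$$

$$\operatorname{rank}\begin{bmatrix}\mathrm i\omega I-A\\C^\omega\end{bmatrix}=n\qquad\text{for all }\omega\ge0.\tag{20}$$

They need checking only at the imaginary-axis eigenvalues of $A$.

**Theorem 2.** Let Assumption 1 hold.

(a) Condition (19) excludes uncontrollable oscillations, and (20) excludes unobservable ones.

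(b) Both converses hold if all channels are scalar and $\mathcal S$ contains every schedule in which each channel $\ell$ is periodic, with any phase and any period in $[1/(2\varrho_\ell),1/\varrho_\ell]$.

In particular, consider scalar channels and the box family with $T_2^{(\ell)}\ge2T_1^{(\ell)}$ for all $\ell$. Then global stability over $\mathcal S$ can be achieved if and only if $A$ has no eigenvalue with positive real part and (19)–(20) hold.

*Proof.* (a) We use a classical bound on zeros. Let $f\not\equiv0$ be a finite sum of terms $f_\nu e^{\mathrm i\nu t}$ with $|\nu|\le\omega$, and let $Z(s)$ count its complex zeros of modulus at most $s$. Since $|f(t)|\le Ce^{\omega|\operatorname{Im}t|}$, Jensen's formula gives

$$\int_1^T\frac{Z(s)}s\,ds\le\frac{2\omega T}\pi+O(1).$$

If $f$ vanishes at all events of channel $\ell$, then $Z(s)\ge(2\varrho_\ell-o(1))s$, and so $\pi\varrho_\ell\le\omega$. Thus a sum of this form that vanishes at all events of a channel fast for $\omega$ is identically zero.

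Let $\zeta=\sum_\nu\zeta_\nu e^{\mathrm i\nu t}$ be an unobservable oscillation. Since $\zeta$ is real, its frequencies are symmetric about zero. Let $\omega\ge0$ be the largest one. Then $C_i\zeta\equiv0$ for every sensor fast for $\omega$, so $C^\omega\zeta_\omega=0$. As $A\zeta_\omega=\mathrm i\omega\zeta_\omega$, this contradicts (20).

Let $p=\sum_\nu p_\nu e^{\mathrm i\nu t}$ be an uncontrollable oscillation, so that $p_\nu^*A=\mathrm i\nu p_\nu^*$. Summing (4) over $k$ shows that $B_j^\top p$ has mean zero. Hence $B_j^\top p_0=0$ for all $j$, and (19) at $\omega=0$ forces $p_0=0$.

Let $\omega>0$ be the largest frequency of $p$. The function $t\mapsto\int_{t^j_0}^tB_j^\top p$ has frequencies in $[-\omega,\omega]$ and vanishes at every $t^j_k$. It is therefore identically zero for each actuator fast for $\omega$. This gives $p_\omega^*B^\omega=0$, contradicting (19).

(b) Every channel is fast for $\omega=0$. A failure of either condition at $\omega=0$ thus gives a constant oscillation of the corresponding kind.

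Suppose (19) fails at $\omega>0$. Let $p_\omega^*$ be a nonzero left null vector, and put $p(t)=\operatorname{Re}(p_\omega e^{\mathrm i\omega t})$. For fast actuators $B_j^\top p\equiv0$. For any other actuator, the scalar function $B_j^\top p$ has a primitive that is zero or a sinusoid of frequency $\omega$. This primitive vanishes on an arithmetic progression of step $\pi/\omega\le1/\varrho_j$. Some integer multiple of this step lies in $[1/(2\varrho_j),1/\varrho_j]$. Update actuator $j$ along a subprogression with that period, and give each remaining channel the period $1/\varrho_\ell$. This schedule is admissible and satisfies (4).

If (20) fails at $\omega>0$, take a nonzero null vector $\zeta_\omega$ and argue in the same way with the sinusoids $C_i\operatorname{Re}(\zeta_\omega e^{\mathrm i\omega t})$. The last assertion follows from Theorem 1. ∎

**Remark 2.** Part (a) involves only average rates. Gaps of any bounded length are harmless if enough events occur at other times.

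**Remark 3.** Consider a stabilizable single-input plant with no eigenvalue of positive real part. Let $\omega_{\max}$ be the largest frequency of its imaginary-axis eigenvalues, or zero if there are none. Let the hold times range over $[T_1,T_2]$ with $T_2\ge2T_1$. By Corollary 1 and Theorem 2, a static state feedback achieves global stability if and only if

$$\omega_{\max}T_2<\pi.$$

When this fails, knowing the schedule does not help.

### 4.2 Performance aspects

Let $T^*(x_0)$ be the infimum of the times at which some measurable input with values in $\mathcal U$ steers $x_0$ into the closed unit ball. No sampling constraint is imposed on this input, and $x_0$ is known to it.

**Proposition 1 (Settling time).** Assume condition (ii) of Theorem 1 and use the controller constructed there. There is a constant $C$ such that, for every schedule in $\mathcal S$ and every $x_0$, the solution from $X(0)=(x_0,0,0)$ satisfies

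$$|x(t)|\le1\qquad\text{for all }t\ge C\,(1+T^*(x_0)).$$

*Proof.* Below, $C$ denotes constants independent of $x_0$ and of the schedule. Let $\tau=1+T^*(x_0)$ and $\gamma_*=\varepsilon/\tau$. Some input reaches the unit ball by time $\tau$. Following that trajectory backward gives $|x_0|\le Ce^{C\tau}$ and, by (13), $V_{\gamma_*}(z(0))\le C$.

In the closed loop, (15) now gives $w\le R_0$ from a time $t_1\le C\tau$ on. Applying (13) forward gives $V_{\gamma_*}(z(t_1+\overline T))\le C$. By Lemma A.2(a), $\gamma(z(t_1+\overline T))\ge\gamma_*/C$. By (17), the region $\gamma=\varepsilon$ is reached within a further time $C\tau$. At that moment $|X|\le C$. Uniform attractivity brings $x$ permanently into the unit ball within a further constant time. ∎

**Proposition 2 (Measurement noise).** For the same controller, suppose that each sample is corrupted by additive noise of norm at most $\bar\nu$. Then, for every schedule and every initial state,

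$$\limsup_{t\to\infty}|X(t)|\le g(\bar\nu),$$

where $g(\bar\nu)$ is finite for all $\bar\nu$, and $g(\bar\nu)\le C\bar\nu$ for $\bar\nu\le1$.

*Proof.* By Lemma A.3, the noise only adds $M\bar\nu$ to the right side of (15). If $\bar\nu\le1$, we still have $w\le R_0$ eventually. Steps 1–3 of the proof of Theorem 1 then improve an eventual bound $R\le R_0$ to $R/2+M\bar\nu$, which is again at most $R_0$. The iterates tend to $2M\bar\nu$, and (18) gives the claim.

If $\bar\nu>1$, then eventually $w\le R:=R_0\bar\nu$. Define $z_m,\gamma_m$ as before and put $\gamma_*=\min\{\varepsilon,\rho\delta/R\}$. When $\gamma_m<\gamma_*$, Lemma 3 applies and (17) holds. When $\gamma_m\ge\gamma_*$, the point $z_m$ lies in the compact set $\{V_{\gamma_*}\le\delta^2\}$. Since $u$ is bounded, $\gamma_{m+1}$ then has a positive lower bound depending only on $\bar\nu$. Hence $\gamma_m$ eventually stays above such a bound. This bounds $z_m$, and (16) bounds $z$ at the intermediate times. ∎

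## 5 Examples

In Examples 1 and 2 we use the box family with $T_2^{(\ell)}\ge2T_1^{(\ell)}$.

**Example 1 (Orbital rendezvous).** The linearized in-plane motion near a circular orbit of angular rate $\omega$ is

$$\ddot y_1=3\omega^2y_1+2\omega\dot y_2+u_1,\qquad\ddot y_2=-2\omega\dot y_1+u_2.$$

The radial and along-track positions $y_1,y_2$ are measured, and the four channels are independently timed. The eigenvalues are $\pm\mathrm i\omega$ and a double zero with one Jordan chain.

Put $\psi_0=\dot y_2+2\omega y_1$ and $\psi_1=\dot y_1+\mathrm i(\omega y_1-2\psi_0)$. Then $\dot\psi_0=u_2$ and $\dot\psi_1=\mathrm i\omega\psi_1+u_1-2\mathrm iu_2$. The constant free motion is an offset in $y_2$. The oscillating one is $(y_1,y_2)=(\cos\omega t,-2\sin\omega t)$, up to amplitude and phase.

Thus (19)–(20) always hold at zero, thanks to the along-track channels. At $\omega$ they require one fast thruster and one fast sensor. Global stabilization is possible exactly when at least one thruster and at least one sensor have a longest gap below half an orbital period. The along-track channels are indispensable, yet they may be arbitrarily slow if the radial ones are fast.

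**Example 2 (Clustering matters).** Take $\ddot y=-\omega^2y+u$ with a fast actuator, and measure the full state. If $y$ and $\dot y$ are sampled together, (5) is impossible, and Theorem 1 applies at every sensor rate. If they are sampled on independent clocks, Theorem 2 requires $\omega T_2<\pi$ for at least one of them. This also shows that the restriction to scalar channels in Theorem 2(b) cannot be dropped.

**Example 3 (No local analogue for unstable plants).** Take $\ddot y=2\dot y-y+u$, with the state known and hold times in $[1,2]$. For a nonzero solution of $\dot p=-A^\top p$, the function $B^\top p$ is a nonzero affine function times $e^{-t}$. It cannot integrate to zero over two adjacent intervals. Any two consecutive hold values therefore act invertibly on the state. With the schedule known, all small states can be steered to zero within the input bounds.

Now suppose the value loaded at $t_k$ cannot depend on later update times. While it is held, $e^{-h}\dot y(t_k+h)$ is affine in $h$. The values that would be reached after holds of length 1 and 2 therefore satisfy

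$$\dot y(t_k)=2e^{-1}\dot y(t_k+1)-e^{-2}\dot y(t_k+2).$$

Since $2e^{-1}+e^{-2}<0.88$, one of these two hold times multiplies $|\dot y|$ by more than $1.13$. Every such controller thus diverges under some admissible schedule whenever $\dot y\ne0$ at the first update.

## 6 Conclusion

Global stabilizability of saturated linear plants was characterized for closed, shift-invariant families of asynchronous schedules with gaps bounded above and away from zero. The only obstructions are exponential instability and oscillations that some schedule makes uncontrollable or unobservable. In their absence, a constant-gain observer and a static bounded feedback suffice. For independently timed scalar channels with $T_2\ge2T_1$, a rank test gives the exact set of admissible rates.

The tuning constants come from a compactness argument and have not been optimized, so the gains may be very small. The regional problem for exponentially unstable plants is not settled here. Example 3 shows that, with unknown hold times, its answer must take a different form.

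## Appendix A. Auxiliary results

Throughout the appendix the plant is in the form (6).

**Lemma A.1.** There exist $L_0,c_0>0$ such that the following hold for every schedule in $\mathcal S$.

(a) If there are no uncontrollable oscillations, then for all $p_0\in\ker N^\top$,

$$\sum_j\ \sum_{k:\,[t^j_k,t^j_{k+1}]\subset[0,L_0]}\Big|\int_{t^j_k}^{t^j_{k+1}}F_j^\top e^{St}p_0\,dt\Big|^2\ge c_0|p_0|^2.$$

(b) If there are no unobservable oscillations, then for all $\zeta_0\in\ker N$,

$$\sum_i\ \sum_{k:\,0<s^i_k\le L_0}\big|G_ie^{Ss^i_k}\zeta_0\big|^2\ge c_0|\zeta_0|^2.$$

*Proof.* Suppose no constants work in (a). For each integer $m\geq 1$ there are then a schedule and a unit vector in $\ker N^\top$ for which the sum over $[0,2m]$ is below $1/m$. Shift time by $m$. Since $e^{Sm}$ is orthogonal and preserves $\ker N^\top$, we obtain an admissible schedule and a unit vector for which the sum over $[-m,m]$ is below $1/m$.

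Renumber each sequence so that its last nonpositive time has index $0$. By Assumption 1 and a diagonal argument, a subsequence of these schedules converges termwise to a schedule in $\mathcal S$. We may assume that the vectors converge to a unit vector $p_0\in\ker N^\top$. In the limit every integral vanishes. Hence $(e^{St}p_0,0)$ is an uncontrollable oscillation, a contradiction.

The same argument proves (b), with the unobservable oscillation $(e^{St}\zeta_0,0)$. The larger of the two values of $L_0$ and the smaller of the two values of $c_0$ serve in both parts. ∎

**Lemma A.2.** The following properties hold.

(a) There is $\alpha\ge1$ such that $sV_\gamma(z)\le V_{s\gamma}(z)\le s^\alpha V_\gamma(z)$ for all $z$, $\gamma>0$ and $s\ge1$.

(b) If $z,\eta\ne0$ and $\gamma=\gamma(z)$, then $\gamma(\eta)/\gamma$ lies between $1$ and $V_\gamma(z)/V_\gamma(\eta)$.

(c) The function $\gamma(\cdot)$ is well defined, locally Lipschitz, and equal to $\varepsilon$ near the origin.

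*Proof.* (a) We have $D_\gamma^{-1}ND_\gamma=N/\gamma$ and $D_\gamma^{-1}ED_\gamma^{-1}=E/\gamma^2$. A change of variable gives

$$\gamma D_\gamma^{-1}WD_\gamma^{-1}=2\int_0^\infty e^{-\gamma t}e^{-Nt}Ee^{-N^\top t}\,dt.$$

This matrix is nonincreasing in $\gamma$. Its inverse $\gamma^{-1}D_\gamma PD_\gamma$ is therefore nondecreasing, which is the lower bound.

For the upper bound, let $\Gamma=\bigoplus\operatorname{diag}(1,\dots,d)\otimes I$ and $\xi=D_\gamma z$. Then $\gamma\,\partial_\gamma V_\gamma(z)=2\xi^\top P\Gamma\xi\le\alpha V_\gamma(z)$ for a suitable constant $\alpha$. Integration gives the claim.

(c) For $z\ne0$, the function $\gamma\mapsto V_\gamma(z)$ increases from $0$ to $\infty$, and $\partial_\gamma V_\gamma\ge V_\gamma/\gamma>0$ by (a). The equation $V_\gamma(z)=\delta^2$ thus has a unique root, which is smooth in $z$ by the implicit function theorem. The value $\gamma(z)$ is the minimum of this root and $\varepsilon$. It equals $\varepsilon$ on the neighborhood $\{V_\varepsilon\le\delta^2\}$ of the origin.

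(b) Let $\gamma'=\gamma(\eta)$. If $\gamma'>\gamma$, then $\gamma<\varepsilon$, and by (a)

$$V_\gamma(z)=\delta^2\ge V_{\gamma'}(\eta)\ge(\gamma'/\gamma)V_\gamma(\eta).$$

If $\gamma'<\gamma$, then $\gamma'<\varepsilon$, and by (a)

$$V_\gamma(z)\le\delta^2=V_{\gamma'}(\eta)\le(\gamma'/\gamma)V_\gamma(\eta).$$

The case $\gamma'=\gamma$ is immediate. ∎

**Lemma A.3.** Suppose there are no unobservable oscillations, and let $A_c=S+N$ in (2). There exist gains $H_i$ and constants $M,\lambda>0$ such that $\chi=(z-\eta,z_s)$ satisfies (15) for every input and every schedule in $\mathcal S$. If the samples carry additive noise of norm at most $\bar\nu$, the same bound holds with $M\bar\nu$ added.

*Proof.* Between samples, the error $e=z-\eta$ obeys $\dot e=(S+N)e+Fu$. At a sampling time it changes by

$$-\sum_{i\in I(t)}H_i\big(G_ie(t^-)+C_{s,i}z_s+\nu_i\big),$$

where $\nu_i$ is the noise. Consider first the homogeneous case, in which $u$, $z_s$ and $\nu_i$ vanish.

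Since $(N,\widehat E)$ is observable, the matrix

$$Q=2\int_0^\infty e^{-t}e^{-N^\top t}\widehat Ee^{-Nt}\,dt$$

is positive definite. It commutes with $S$ and satisfies $N^\top Q+QN=2\widehat E-Q$. For small $\mu>0$, define chain by chain

$$\Lambda_\mu=\operatorname{diag}(\mu^{d-1},\dots,\mu,1)\otimes I.$$

Then $\Lambda_\mu^{-1}N\Lambda_\mu=\mu N$ and $\Lambda_\mu=\widehat E+O(\mu)$. With the constants of Lemma A.1, set

$$H_i=\mu\,\frac{L_0}{c_0}\,\Lambda_\mu Q^{-1}\widehat EG_i^\top.$$

Let $\xi=\Lambda_\mu^{-1}e$ and $U=\xi^\top Q\xi$. Between samples, $\dot\xi=(S+\mu N)\xi$ and $\dot U=\mu(2|\widehat E\xi|^2-U)$. At a sampling time, $U$ changes by

$$-2\mu\frac{L_0}{c_0}\sum_{i\in I(t)}|G_i\widehat E\xi|^2+O(\mu^2)U.$$

The number of samples in $(0,L_0]$ is bounded uniformly over $\mathcal S$. Hence $\xi(t)=e^{St}\xi(0)+O(\mu)|\xi(0)|$ on this interval. Add the changes of $U$ and apply Lemma A.1(b) with $\zeta_0=\widehat E\xi(0)$. The jumps offset the flow contribution $2\mu L_0|\widehat E\xi(0)|^2$, and we obtain

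$$U(L_0)\le\big(1-\mu L_0+O(\mu^2)\big)U(0).$$

Fix $\mu$ so that this factor is below one. By shift invariance, the homogeneous error system is exponentially stable uniformly over $\mathcal S$.

In the general case, $z_s$ solves a Hurwitz linear system driven by $u$. The error is forced by $u$ during flows, and by $z_s$ and the noise at jumps. Any unit time interval contains at most $q(1+1/\underline T)$ jumps. The stated bounds follow from the variation-of-constants formula. ∎
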